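# The split equilibrium algorithm and the sharp hardness of predicting its limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

He's algorithm for the split equilibrium problem converges weakly to a solution which the convergence theorem does not identify. We determine how accurately this limit can be computed for monotone affine problems on polyhedra, when the dimension is part of the input and the rational data are written in binary. Let $d$ be the distance from the starting point to the solution set. The nearest solution is computable in polynomial time and lies within $d$ of the limit. We prove that, for every fixed $\theta\in(0,1)$, finding a point within $\theta d$ of the limit is PSPACE-complete under polynomial-time Turing reductions. Hardness holds when one bifunction is bilinear and skew-symmetric and the other is zero. It also holds for the proximal point and extragradient methods in zero-sum games with polyhedral strategy sets.

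**MSC:** 47J25; 47H09; 65K10; 68Q17

**Keywords:** split equilibrium problem; equilibrium selection; nonexpansive iteration; hardness of approximation

## 1 Introduction

In what follows, $P_C$ is the metric projection onto a closed convex set $C$, and $A^*$ is the adjoint of a linear operator $A$.

Let $C$ and $K$ be closed convex subsets of real Hilbert spaces $H_1$ and $H_2$. Let $f$ and $g$ be bifunctions on $C$ and $K$, and let $A:H_1\to H_2$ be bounded and linear. The split equilibrium problem (SEP) of He [1], see also [2, 3], asks for a point $x$ with

$$x\in C,\qquad f(x,y)\ge0\quad\forall y\in C,\tag{1.1}$$

$$Ax\in K,\qquad g(Ax,v)\ge0\quad\forall v\in K.\tag{1.2}$$

Denote the solution set by $\Omega$ and assume that $\Omega\ne\emptyset$. For monotone bifunctions satisfying the usual convexity and continuity conditions, He proved that the iteration

$$x_1\in C,\qquad u_n=T^f_{r_n}x_n,\qquad x_{n+1}=P_C\big(u_n+\mu A^*(T^g_{r_n}-I)Au_n\big)\tag{1.3}$$

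converges weakly to some $x_\infty\in\Omega$. Here $T_r^f$ and $T^g_r$ are the resolvents, $\liminf r_n>0$, $\mu>0$ and $\mu\|A\|^2<1$. He also gave a strongly convergent variant, whose limit is seen from the proof to be $P_\Omega x_1$. This leaves the question of which solution (1.3) selects.

**Example 1.1** The distance from $x_n$ to each solution is nonincreasing. If $\Omega$ is an affine subspace, this forces $P_\Omega x_n$ to be constant. Hence $x_\infty=P_\Omega x_1$.

**Example 1.2** Let $C=\mathbb R^2$, $f((a,b),(a',b'))=b(b'-b)$, $A(a,b)=b-a$, $K=(-\infty,0]$ and $g=0$. Then $\Omega=[0,\infty)\times\{0\}$. Take $r_n=1$, $\mu=1/4$ and $x_1=(0,8)$. We get $x_2=(1,3)$, $x_3=(9/8,11/8)$ and $x_\infty=(9/8,0)$, whereas $P_\Omega x_1=(0,0)$.

By an *affine instance* we mean a finite-dimensional SEP with $\Omega\neq\emptyset$, together with $x_1$ and $\mu$ as above, in which $C$ and $K$ are given by linear inequalities and

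$$f(x,y)=\langle Mx+c,y-x\rangle,\qquad g(u,v)=\langle M'u+c',v-u\rangle .$$

The matrices $M$ and $M'$ have positive semidefinite symmetric parts. All data are rational and written in binary. For fixed $\theta>0$, the *$\theta$-prediction problem* is to find, by any method, a rational point $x$ such that

$$\|x-x_\infty\|\le\theta\operatorname{dist}(x_1,\Omega),\tag{1.4}$$

where $x_\infty$ is the limit of (1.3) with $r_n=1$.

We show that this problem is solvable in polynomial time for $\theta\ge1$ and is PSPACE-complete under Turing reductions for every $\theta\in(0,1)$. The factor $1$ is attained by $P_\Omega x_1$. So, unless P = PSPACE, no efficient prediction of the limit of He's first algorithm has a better constant factor than the limit of his second algorithm.

The proof also covers two classical methods. For a polyhedron $X$ and a skew-symmetric matrix $M$, consider the zero-sum game on $X\times X$ with payoff $\langle Mx,y\rangle$. Its optimal strategies are the points $x\in X$ with $\langle Mx,y-x\rangle\ge0$ for all $y\in X$. The proximal point method [4] and, for $\|M\|<1$, the extragradient method [5] are

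$$x_{n+1}=P_X(x_n-Mx_{n+1}),\tag{1.5}$$

$$\bar x_n=P_X(x_n-Mx_n),\qquad x_{n+1}=P_X(x_n-M\bar x_n).\tag{1.6}$$

If optimal strategies exist, both methods converge to one, and neither increases the distance to any of them.

Baillon, Combettes and Cominetti [6] proved that the cycles of periodic projections onto three or more sets have no variational characterization. Closer to the present work are the PSPACE-hardness results for the Lemke–Howson method [7], the simplex method [8], limit cycles [9] and online gradient descent [10]. We know of no published result giving hardness at an error proportional to the initial distance for the iteration of a single nonexpansive map. The difficulty is that such a map cannot enlarge the difference between two states. An answer computed and stored at a small scale therefore cannot be amplified afterwards.

**Remark 1.1** Our proof encodes an interactive proof instead of a computation. A rotation with widely separated frequencies runs through all words of a proof system, and linear inequalities compare the rotating vector with the accepted local patterns. Auxiliary coordinates can relax a small fraction of these inequalities. They are scaled so that they can adapt to the earlier letters of a word but cannot follow the next letter. For a false statement this makes the inequalities harmless. For a true statement the inequalities act as a slightly tilted wall, along which almost the whole initial vector slides into one designated coordinate.

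Several tools are borrowed. Arithmetization and the merging of claims along curves come from [11–13]. Local checking of games with random moves goes back to [14], and sets of bad challenges are used as in [15]. Encoding assignments by exponentially large frequencies is in the spirit of [16]. The pruning argument in Theorem 3.2 follows [17].

## 2 Preliminaries

We write $|\lambda|_1$ for the $\ell_1$-norm, $\lambda_+$ for the positive part, and $\mathbf 1$ for the vector of ones. The space $\mathbb C^E$ is regarded as a real Euclidean space. The field $\mathbb F_p$ is identified with $\{0,\dots,p-1\}$.

A *formula* is a closed quantified Boolean formula. Deciding its truth is PSPACE-complete. A search problem is *PSPACE-hard under Turing reductions* if truth can be decided with any oracle solving that problem, in time polynomial in the lengths of the formula and of the oracle's answers. It is *PSPACE-complete* if it is also solvable in polynomial space.

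The resolvent $T_r^fx$ is the unique $u\in C$ such that $f(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. A map $S$ is firmly nonexpansive if

$$\|Sx-Sy\|^2+\|(I-S)x-(I-S)y\|^2\le\|x-y\|^2 .$$

**Lemma 2.1** (see [1, 18]) *For an affine instance, the maps $T^f_r$, $I+\mu A^*(T^g_r-I)A$ and $P_C$ are firmly nonexpansive and fix every point of $\Omega$. The sequence (1.3) converges to a point of $\Omega$, and*

$$\|x_{n+1}-x\|\le\|x_n-x\|\qquad\forall x\in\Omega.\tag{2.1}$$

For the second map, one uses that $I-T_r^g$ is firmly nonexpansive and that $\mu\|A\|^2<1$.

**Lemma 2.2** (see [12, 13]) *Let $\psi$ be a formula, $p$ a prime, and $k$ an integer exceeding a fixed polynomial in the length of $\psi$. There are polynomials $F_0,\dots,F_k$ over $\mathbb F_p$, in $k$ variables and of total degree at most $k$, such that:*

(i) *$F_k(0)$ is $1$ if $\psi$ is true and $0$ otherwise;*

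(ii) *$F_0$ can be evaluated in time polynomial in $k$ and $p$;*

(iii) *given $l\ge1$ and $x\in\mathbb F_p^k$, one can compute in such time two points $x',x''$, and then $F_l(x)$ from $F_{l-1}(x')$ and $F_{l-1}(x'')$.*

These polynomials arise by applying the quantifier and linearization operators, one at a time, to the arithmetization of the quantifier-free part of $\psi$.

**Lemma 2.3** (Proofs of proximity; see [19, 20] and [21, Section 9]) *For every $\delta\in(0,1)$ there are $\beta\in(0,1)$, $q_0\in\mathbb N$ and a polynomial-time algorithm which converts a Boolean circuit into a nonempty list of constraints on its input bits and some auxiliary bits, such that:*

(i) *each constraint involves at most $q_0$ bits;*

(ii) *each accepted input extends to an assignment satisfying all constraints;*

(iii) *if an assignment violates less than a fraction $\beta$ of the constraints, then its input part is within relative Hamming distance $\delta$ of an accepted input.*

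The next lemma supplies the proof system that we need.

**Lemma 2.4** *Fix $J\in\mathbb N$ and a rational $\eta\in(0,1)$. There is $q=q(\eta)$ such that, from formulas $\psi_0,\dots,\psi_{J-1}$, one can construct in polynomial time:*

- *a prime $p\ge J$, an integer $D$ and a perfect square $m$, all polynomially bounded;*
- *a set $V\subset\{2,\dots,D\}$;*
- *for $1\le j\le m$, a set $S_j\subset\{1,\dots,D\}$ of size $q$ containing $1$, an index $v_j\in S_j\cap V$, and a set $\mathcal A_j\subset\{a\in\mathbb F_p^{S_j}:a_1<J\}$.*

*Say that a word $a\in\mathbb F_p^D$ passes test $j$ if $a|_{S_j}\in\mathcal A_j$. Then the following hold.*

(i) *If $\psi_b$ is true, there is a set $\mathcal W$ of words which have $a_1=b$ and pass all tests. It is obtained by letting the letters $a_v$, $v\in V$, range freely over $\mathbb F_p$ and prescribing each other letter as a function of the preceding ones.*

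(ii) *There are sets $\operatorname{Bad}_v(a)\subset\mathbb F_p$, $v\in V$, of size at most $\eta p$ and depending only on $a_1,\dots,a_{v-1}$, with this property. If $a_1<J$ and $\psi_{a_1}$ is false, then at most $\eta m$ indices $j$ satisfy*

$$a|_{S_j}\in\mathcal A_j\quad\text{and}\quad a_{v_j}\notin\operatorname{Bad}_{v_j}(a).\tag{2.2}$$

Neither $\mathcal W$ nor the sets $\operatorname{Bad}_v$ need to be efficiently computable.

*Proof* Choose $k$ so that Lemma 2.2 applies to all the formulas. Put $R=\lceil2k/\eta\rceil$, and let $p$ be the least prime with $p\ge\max\{J,2Rk/\eta\}$.

*Step 1: a protocol in which few good challenges suffice.* A transcript has the form $(b,U^1,c_1,\dots,U^R,c_R)$, with $b<J$ and challenges $c_i\in\mathbb F_p$. Its $i$th prefix is the part ending with the message $U^i$. Let $F_0,\dots,F_k$ be the polynomials of $\psi_b$. We keep a list of claims of the form "$F_l(x)=\alpha$", and call $l$ the level of the claim. Initially the list contains only "$F_k(0)=1$". Claims are never removed, and each round adds at most one claim to each level below $k$.

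In round $i$, consider each level $l\ge1$ present at the start of the round. It has at most $R$ claims, and Lemma 2.2(iii) associates at most $2R$ points with them. Let $\chi_l:\mathbb F_p\to\mathbb F_p^k$ be the interpolating curve, of degree less than $2R$, which passes through these points at the parameters $0,1,2,\dots$.

The message $U^i$ contains a univariate polynomial $U^i_l$ of degree at most $2Rk$ for each such $l$. It is *consistent* if, for each $l$, using the values of $U_l^i$ at those parameters in place of the values of $F_{l-1}$ reproduces all claims of level $l$. The claims

$$F_{l-1}(\chi_l(c_i))=U^i_l(c_i)$$

are then added. A transcript is *accepted* if all messages are consistent and all claims of level $0$ are true. This can be checked in polynomial time. If $\psi_b$ is true, the messages $U_l^i=F_{l-1}\circ\chi_l$ lead to acceptance for all challenges.

Suppose that $\psi_b$ is false, and let $l$ be the lowest level of a false claim at the start of round $i$. If $l\ge1$ and $U^i$ is consistent, then $U_l^i\ne F_{l-1}\circ\chi_l$. In this case, define the bad set of the $i$th prefix as the set where these two polynomials agree. It has at most $2Rk\le\eta p$ elements. In all other cases the bad set is empty.

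The lowest level of a false claim never increases, and in an accepted transcript it never reaches $0$. In such a transcript, each challenge outside the bad set lowers it. Hence:

$$\text{in an accepted transcript with }\psi_b\text{ false, fewer than }k\text{ challenges are not bad.}\tag{2.3}$$

*Step 2: local tests.* Write transcripts, prefixes and pairs of field elements as binary strings of a common polynomial length. Let $\operatorname{Enc}$ be a polynomial-time binary linear code whose relative distance is at least an absolute constant $\delta_0>0$ [22].

A word consists, in this order, of a letter $a_1$, then $Y_1,c_1,\dots,Y_R,c_R$, then $Y_*$, and finally auxiliary bits. Here $Y_i$ and $Y_*$ are blocks of bits of the length of a codeword. In a position meant for a bit, every nonzero letter is read as $1$. Let $V$ consist of the positions of $c_1,\dots,c_R$.

For each $i$, take a circuit which accepts $(Y_i,Z,Y_*)$ exactly when $Y_*$ encodes an accepted transcript, $Y_i$ encodes its $i$th prefix, and $Z$ encodes its pair $(b,c_i)$. Apply Lemma 2.3 with $\delta=\delta_0/7$, using separate auxiliary bits for each $i$. Then substitute $Z=\operatorname{Enc}(a_1,c_i)$. Each constraint now depends on $a_1$, $c_i$ and at most $q_0$ other letters. Repeat the $R$ lists cyclically until they have equal length. This at worst halves the fraction of violated constraints.

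Choose a constant $k_1$ with $(1-\beta/2)^{k_1}\le\eta/2$. There is one test for each round $i$ and each $k_1$-tuple of constraints from list $i$. It checks these constraints and that $a_1<J$. Its index $v_j$ is the position of $c_i$. By padding, with dummy letters at the end if necessary, we give every $S_j$ exactly $q=2+k_1q_0$ elements. By repeating all tests equally often, we make $m$ a square. Encoding the correct messages gives (i).

For the position $v$ of $c_i$, define $\operatorname{Bad}_v(a)$ as follows. If $Y_i$ is at relative distance less than $\delta_0/2$ from the encoding of an $i$th prefix, take the bad set of that prefix. Otherwise take the empty set.

Let $a$ be a word with $\psi_{a_1}$ false. Call round $i$ *regular* if $a$ violates less than a fraction $\beta/2$ of list $i$. In a regular round, each of the three blocks is within relative distance $3\delta_0/7<\delta_0/2$ of the corresponding block of an accepted input. Thus $Y_*$ determines one accepted transcript, the same for all regular rounds. This transcript begins with $a_1$. For each regular $i$, its $i$th challenge is $c_i$, and its $i$th prefix is the one decoded from $Y_i$.

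By (2.3), the regular rounds contribute at most $km/R\le\eta m/2$ indices satisfying (2.2). In every other round, at most a fraction $\eta/2$ of the tests is passed. This proves (ii). □

## 3 Main results

We first show that the iteration finds the true formula in a list, and moves almost the whole starting vector into the corresponding coordinate.

**Theorem 3.1** (Selection theorem) *Fix $J\in\mathbb N$ and $\delta>0$. Let $\psi_0,\dots,\psi_{J-1}$ be formulas of which exactly one, $\psi_{b^*}$, is true. One can construct from them, in polynomial time, an affine instance and distinct unit coordinate vectors $\zeta_0,\dots,\zeta_{J-1}\in\Omega$ such that:*

(i) *$g=0$ and $f(x,y)=\langle Mx,y-x\rangle$, where $M^*=-M$ and $\|M\|\le1/2$;*

(ii) *$\|x_1\|=1$ and $P_\Omega x_1=0$;*

(iii) *for every $\{r_n\}\subset(0,1]$ with $\liminf r_n>0$, the limit of (1.3) satisfies $\|x_\infty-\zeta_{b^*}\|\le\delta$.*

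*Moreover, $\Omega$ is the set of optimal strategies of the game defined by $M$ on $X=\{x\in C:Ax\in K\}$. The limits of (1.5) and (1.6) started at $x_1$ are also within $\delta$ of $\zeta_{b^*}$.*

*Proof* Fix an integer $L\ge2$, put $\eta=L^{-3}$, and apply Lemma 2.4. We shall prove that all the limits are within $O(1/L)$ of $\zeta_{b^*}$. Every constant implied by $O$ is absolute, so a sufficiently large $L=L(\delta)$ gives the theorem.

*Step 1: the rotating vector.* Put

$$W=(2p/\eta)^2,\quad Q=7pqW/\eta,\quad h=\eta^2/m,\quad n_0=p|V|+Jm,\quad B=\frac{6n_0LQ^D}{h\eta}.$$

Then $W,Q,B$ are integers, $p$ divides $Q$, and $Q$ divides $B$. Define frequencies $\nu_v=B^{4v}$ and scales $\sigma_v=B^{1-2v}$. They satisfy

$$\sigma_v^2\nu_{v-1}=B^{-2},\qquad \sigma_v^2\nu_v=B^2.\tag{3.1}$$

With braces denoting the fractional part, set

$$\phi_v(t)=\Big\lfloor Q\Big\{\frac{\nu_vt}{2\pi}\Big\}\Big\rfloor,\qquad a_v(t)=\Big\lfloor\frac{p\phi_v(t)}Q+\frac12\Big\rfloor\bmod p\qquad(1\le v\le D).$$

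Thus each time $t$ determines a word $a(t)$. Call $t$ *aligned* if $\phi_v(t)=Qa_v(t)/p$ for all $v$.

An interval $[2\pi k,2\pi(k+1))$, $k\in\mathbb Z$, is a *period*, and $[2\pi k/\nu_v,2\pi(k+1)/\nu_v)$ is a *$v$-cell*. Since $Q\nu_v$ divides $\nu_{v+1}$, the vector $(\phi_1,\dots,\phi_D)$ is uniformly distributed over $\{0,\dots,Q-1\}^D$ on each period. On each $v$-cell, $\phi_1,\dots,\phi_{v-1}$ are constant and $(\phi_v,\dots,\phi_D)$ is uniformly distributed.

Let $E$ be the set of pairs $(j,\kappa)$ with $1\le j\le m$ and $\kappa\in\{0,\dots,W-1\}^{S_j}$. Its size $mW^q$ is a square. Let $\Theta$ be the diagonal matrix on $\mathbb C^E$ with entries $\sum_{v\in S_j}\kappa_v\nu_v$, and define the unit vector

$$e(t)=|E|^{-1/2}\exp(\mathrm it\Theta)\mathbf 1 .$$

For $a\in\mathbb F_p^{S_j}$, the real linear functional

$$\ell^0_{j,a}(y)=m|E|^{-1/2}\operatorname{Re}\sum_\kappa y_{j,\kappa}\exp\Big(-\frac{2\pi\mathrm i}p\sum_{v\in S_j}\kappa_va_v\Big)$$

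has norm $\sqrt m$. Round its coefficients to obtain a rational functional $\ell_{j,a}$ with $\|\ell_{j,a}-\ell^0_{j,a}\|\le\eta/2$. We have

$$\ell^0_{j,a}(e(t))=\operatorname{Re}\prod_{v\in S_j}\Delta\Big(\nu_vt-\frac{2\pi a_v}p\Big),\qquad \Delta(\vartheta)=\frac1W\sum_{k=0}^{W-1}\exp(\mathrm ik\vartheta).$$

Always $|\Delta|\le1$. If $a_v\ne a_v(t)$, the argument of the $v$th factor is at distance at least $2\pi(\frac1{2p}-\frac1Q)\ge\frac\pi{2p}$ from $2\pi\mathbb Z$. That factor then has modulus at most $2p/W\le\eta/2$. Consequently,

$$\|\ell_{j,a}\|\le2\sqrt m,\qquad \ell_{j,a}(e(t))\le\begin{cases}1+\eta,&a=a(t)|_{S_j},\\ \eta,&a\ne a(t)|_{S_j}.\end{cases}\tag{3.2}$$

The functional $m^{-1}\sum_j\ell^0_{j,a(t)|_{S_j}}$ is the inner product with a vector whose entries have modulus $|E|^{-1/2}$. If $t$ is aligned, their phases differ from those of $e(t)$ by at most $2\pi qW/Q\le\eta$. Hence

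$$\langle y,e(t)\rangle\le\frac1m\sum_{j=1}^m\ell_{j,a(t)|_{S_j}}(y)+2\eta\qquad(t\text{ aligned},\ \|y\|\le1).\tag{3.3}$$

*Step 2: the instance.* We write the points of the Euclidean space $H_1=\mathbb C^E\times\mathbb C^E\times\mathbb R^J\times\mathbb R^{n_0}$ as

$$x=\Big(y,\ y^\circ,\ z,\ (\sigma_vw_{v,c})_{v\in V,\,c\in\mathbb F_p},\ (\sigma_{D+1}s_{b,j})_{0\le b<J,\,1\le j\le m}\Big).$$

Call $\hat x=(y,y^\circ,z)$ the *main part* of $x$, and call the other coordinates *auxiliary*. Let $\zeta_b$ be the unit vector of the coordinate $z_b$.

The set $C$ is defined by

$$0\le w_{v,c}\le1,\qquad\sum_{c\in\mathbb F_p}w_{v,c}\le\eta p,\qquad0\le s_{b,j}\le1 .$$

The coordinates of $Ax$ are

$$\ell_{j,a}(y)-w_{v_j,a_{v_j}}-s_{a_1,j}\qquad(1\le j\le m,\ a\in\mathcal A_j),\tag{3.4}$$

$$\frac1m\sum_{j=1}^ms_{b,j}-\frac{z_b}L\qquad(0\le b<J).\tag{3.5}$$

Let $K=\{u:u\le\eta\mathbf 1\}$ and $g=0$. Define

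$$Gx=(\mathrm i\Theta y+hy^\circ,\ \mathrm i\Theta y^\circ-hy,\ 0,\ 0,\ 0).$$

This operator is skew-symmetric, and $\|G\|\le\|\Theta\|+h\le\Gamma:=qW\nu_D+1$. It is invertible on the first two factors, because $\Theta$ has integer entries and $0<h<1$.

Let $1/\mu$ be one plus the sum of the squared entries of $A$, and put

$$\tau=\frac{\eta h\mu}{6Lm\Gamma^2Q^D},\qquad M=-\tau G,\qquad x_1=(0,e(0),0,0,0)\in X.$$

Since $q$, $L$ and $J$ are constants, the dimensions and the binary lengths of the data are polynomially bounded. The construction takes polynomial time, and (i) holds.

The equilibrium inequality at $x$, on either $C$ or $X$, says that $\langle Gx,x'\rangle\le0$ for all $x'$ in that set. Both sets contain all sufficiently small vectors supported on the first two factors. So the inequality is equivalent to $Gx=0$, and both the SEP and the game have the solution set

$$\Omega=\{x\in X:y=y^\circ=0\}.$$

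It contains $0$ and every $\zeta_b$, and it is orthogonal to $x_1$. This proves (ii).

*Step 3: estimates common to the three iterations.* Put $\tau_n=\tau r_n$, taking $r_n=1$ for (1.5) and (1.6). Each method satisfies (2.1), so $\|x_n\|\le1$. Each has the form

$$u_n=x_n+\tau_nG\bar x_n,\qquad\|\bar x_n-x_n\|\le\tau_n\Gamma,\qquad x_{n+1}=P_C(u_n-A^*\lambda_n),\qquad\lambda_n\ge0.\tag{3.6}$$

For (1.3), we have $u_n=(I-\tau_nG)^{-1}x_n$, and we take $\bar x_n=u_n$ and $\lambda_n=\mu(Au_n-\eta\mathbf 1)_+$. For (1.5) we take $\bar x_n=x_{n+1}$. For (1.5) and (1.6), $x_{n+1}=P_Xu_n$, and $\lambda_n$ is a Lagrange multiplier of the constraint $Ax\le\eta\mathbf 1$ in this projection. In these two cases the bound on $\bar x_n-x_n$ follows from $x_n\in X$.

In all cases,

$$\|x_{n+1}-x\|\le\|u_n-x\|\quad\forall x\in X,\qquad\|x_{n+1}\|^2\le\|u_n\|^2-2\eta|\lambda_n|_1.\tag{3.7}$$

The first inequality holds because the map $u_n\mapsto x_{n+1}$ is nonexpansive and fixes $X$ pointwise. For (1.3), the second follows by expanding $\|u_n-A^*\lambda_n\|^2$ and using $\langle\lambda_n,Au_n\rangle=\eta|\lambda_n|_1+\|\lambda_n\|^2/\mu$. For the other methods, complementarity and $0\in C$ give $\langle u_n-x_{n+1},x_{n+1}\rangle\ge\eta|\lambda_n|_1$, which implies it.

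Next, $u_n-x_n$ is supported on the first two factors and has norm at most $2\tau\Gamma$. By (3.2), the coordinates of $A(u_n-x_n)$ have modulus at most $4\sqrt m\,\tau\Gamma\le\eta$. For (1.3) this gives

$$Ax_n\le\big(2\eta+|\lambda_n|_1/\mu\big)\mathbf 1.\tag{3.8}$$

For the other methods, (3.8) is immediate from $x_n\in X$.

Put $\omega=(1+L^2)^{-1/2}$. Let $T$ be the largest multiple of $2\pi$ not exceeding $\pi/(2\omega h)$, so that $2\pi\le T\le3L/h$. Put $t_1=0$ and $t_{n+1}=t_n+\tau_n$, and choose $N$ with $t_N\le T<t_{N+1}$. By (3.6) and skew-symmetry, $\|u_n\|^2\le\|x_n\|^2+6\tau_n^2\Gamma^2$. The choice of $\tau$ and summation of (3.7) yield

$$\sum_{n\le N}\tau_n^2\Gamma^2\le\eta,\qquad\sum_{n\le N}|\lambda_n|_1\le\frac{1+6\eta}{2\eta}\le\frac1\eta.\tag{3.9}$$

We regard the components of $x_n$, and also $\lambda_n$, as step functions of $t$, constant on $[t_n,t_{n+1})$. Write $\operatorname{Var}$ for total variation on $[0,T]$.

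The set $C$ is a product with one factor for each block $\sigma_vw_v$. By (3.6), this block moves by at most $\sigma_v^{-1}|\lambda_n|_1$ in step $n$. Therefore

$$\operatorname{Var}w_v\le\frac1{\eta\sigma_v^2}\qquad(v\in V).\tag{3.10}$$

Finally, define

$$\gamma_n=\langle y_n,e(t_n)\rangle-z_{n,b^*}/L,$$

and let $\gamma(t)$ be the corresponding step function. Since $\dot e=\mathrm i\Theta e$, the first-order terms containing $\Theta$ cancel in $\gamma_{n+1}-\gamma_n$. Thus

$$|\gamma_{n+1}-\gamma_n|\le h\tau_n+3\sqrt m\,|\lambda_n|_1+O(\tau_n^2\Gamma^2),$$

and (3.9) gives

$$\operatorname{Var}\gamma=O(\sqrt m/\eta).\tag{3.11}$$

*Step 4: the true formula keeps $\gamma_+$ small.* Let $\mathcal W$ be the set of Lemma 2.4(i) for $b^*$. Put $\rho(t)=Q^Dp^{-|V|}$ if $t$ is aligned and $a(t)\in\mathcal W$, and put $\rho(t)=0$ otherwise. Then $\rho$ has mean $1$ on each period.

Suppose that $\rho(t)>0$ and $t\in[t_n,t_{n+1})$. The word $a(t)$ passes every test and begins with $b^*$. Apply (3.8) to the rows (3.4) indexed by $(j,a(t)|_{S_j})$, average over $j$, and add the row (3.5) for $b^*$. The variables $s_{b^*,j}$ cancel. Using (3.3) and $\|e(t)-e(t_n)\|\le\tau\Gamma\le\eta$, we obtain

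$$\gamma(t)\le\Psi(t):=\frac1m\sum_{j=1}^mw_{v_j,a_{v_j}(t)}(t)+7\eta+\frac2\mu|\lambda(t)|_1\qquad\text{whenever }\rho(t)>0.\tag{3.12}$$

Fix $v\in V$ and a $v$-cell $I\subset[0,T)$. The number of words of $\mathcal W$ with given first $v-1$ letters and with $a_v=c$ does not depend on $c$. By Step 1, the measure $\rho(t)\,dt$ on $I$ therefore gives equal mass to all $p$ values of $a_v(t)$. At the left endpoint of $I$, the mean of $w_{v,c}$ over $c$ is at most $\eta$, by the definition of $C$. Hence

$$\int_I\rho(t)\,w_{v,a_v(t)}(t)\,dt\le\eta\int_I\rho\,dt+Q^D\frac{2\pi}{\nu_v}\operatorname{osc}_Iw_v ,$$

where $\operatorname{osc}_I$ denotes oscillation on $I$. Sum over the cells and use (3.10) and (3.1). Since also $\int_0^T|\lambda|_1\,dt\le\tau/\eta$, we get

$$\int_0^T\rho\Psi\,dt\le8\eta T+\frac{2\pi Q^D}{\eta B^2}+\frac{2Q^D\tau}{\mu\eta}\le8\eta T+1 .$$

On each period $I\subset[0,T)$, (3.12) implies

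$$\sup_I\gamma\le\frac1{2\pi}\int_I\rho\Psi\,dt+\operatorname{osc}_I\gamma .$$

The right side is nonnegative, so it also bounds $\gamma_+$ on $I$. Summing over the periods and using (3.11) gives

$$h\int_0^T\gamma_+\,dt\le h\,(8\eta T+1+2\pi\operatorname{Var}\gamma)=O(\eta L).\tag{3.13}$$

*Step 5: the false formulas leave a feasible curve.* For $0\le t\le T$, put $\alpha(t)=\omega\sin(\omega ht)\in[0,1]$. Define a point $\xi(t)\in H_1$ as follows. Its main part is

$$y=\alpha(t)e(t),\qquad y^\circ=\cos(\omega ht)e(t),\qquad z=L\alpha(t)\zeta_{b^*}.$$

Its auxiliary coordinates are given by these rules:

- $w_{v,c}=1$ if $c\in\operatorname{Bad}_v(a(t))$, and $w_{v,c}=0$ otherwise;
- $s_{b^*,j}=\alpha(t)$;
- for $b\ne b^*$, $s_{b,j}=1$ if $a_1(t)=b$ and $a(t)$ satisfies (2.2), and $s_{b,j}=0$ otherwise.

We claim that $\xi(t)\in X$. It lies in $C$ because the bad sets have at most $\eta p$ elements.

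A row (3.4) with $a\ne a(t)|_{S_j}$ is at most $\eta$ by (3.2). If $a=a(t)|_{S_j}$, its first term is at most $\alpha(t)+\eta$. When $a_1=b^*$, at least $\alpha(t)$ is subtracted from it. When $a_1\ne b^*$, one of the two subtracted terms equals $1$. So the row is again at most $\eta$.

The row (3.5) vanishes for $b=b^*$. For $b\ne b^*$ it is at most $\eta$, by Lemma 2.4(ii). This proves the claim.

The main part $\hat\xi$ has norm $1$, and its second derivative has norm at most $\Gamma^2$. Using $1-\omega^2=L^2\omega^2$, we find

$$\frac{d\hat\xi}{dt}-G\hat\xi=hL\omega^2\cos(\omega ht)\,\big(-Le(t),\ 0,\ \zeta_{b^*}\big).\tag{3.14}$$

The right side is orthogonal to $\hat\xi(t)$.

*Step 6: comparison.* Write $\xi_n=\xi(t_n)$ and let $n<N$. By (3.7),

$$\|x_{n+1}-\xi_{n+1}\|\le\|u_n-\xi_{n+1}\|.$$

For the main parts, Taylor expansion, (3.6), (3.14) and skew-symmetry give

$$\begin{aligned}\|\hat u_n-\hat\xi_{n+1}\|^2&=\|\hat x_n-\hat\xi_n\|^2+2\tau_nhL^2\omega^2\cos(\omega ht_n)\,\gamma_n+O(\tau_n^2\Gamma^2)\\&\le\|\hat x_n-\hat\xi_n\|^2+2h\tau_n(\gamma_n)_++O(\tau_n^2\Gamma^2).\end{aligned}$$

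The auxiliary coordinates of $u_n$ and $x_n$ coincide. Consider one with scale $\sigma_v$, where $v\in V\cup\{D+1\}$. After division by $\sigma_v$, its values in $x_n$ and in $\xi$ lie in $[0,1]$. A change of size $\varepsilon$ in this rescaled coordinate of $\xi$ thus increases the squared distance by at most $2\sigma_v^2\varepsilon$.

The rescaled coordinate of $\xi$ is either the increasing function $\alpha$ or a function of $\phi_1,\dots,\phi_{v-1}$. In both cases its variation is at most $Q\nu_{v-1}T/(2\pi)$. By (3.1), the total contribution of all auxiliary coordinates, including their initial discrepancy, is at most

$$n_0B^{-2}(1+QT/\pi)\le\eta .$$

Since $\hat x_1=\hat\xi_1$, summation with (3.9) and (3.13) gives

$$\|x_N-\xi_N\|^2=O(\eta L)=O(L^{-2}).$$

Finally, $0\le\pi/2-\omega ht_N\le8h$, and the auxiliary part of $\xi_N$ has squared norm at most $n_0B^{-2}\le\eta$. So

$$\|\xi_N-\zeta_{b^*}\|^2\le2-2L\omega\sin(\omega ht_N)+\eta\le L^{-2}+64h^2+\eta .$$

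Hence $\|x_N-\zeta_{b^*}\|=O(1/L)$. As $\zeta_{b^*}\in\Omega$, (2.1) gives the same bound for all later iterates and for their limit. □

**Theorem 3.2** (Threshold theorem) *Consider the $\theta$-prediction problem for affine instances, with $\theta$ fixed.*

(i) *If $\theta\ge1$, it is solvable in polynomial time.*

(ii) *If $0<\theta<1$, it is PSPACE-complete under Turing reductions. It remains hard for instances satisfying* (i) *and* (ii) *of Theorem 3.1.*

*Proof* *Polynomial time for $\theta\ge1$.* By (2.1), the point $P_\Omega x_1$ satisfies (1.4). To compute it, write $C=\{x:Ux\le d\}$. Condition (1.1) holds exactly when there is $\lambda$ with

$$Ux\le d,\qquad\lambda\ge0,\qquad Mx+c+U^*\lambda=0\tag{3.15}$$

and $\langle\lambda,d-Ux\rangle=0$. On the polyhedron (3.15), the last expression is nonnegative and equals the convex quadratic function $\langle\lambda,d\rangle+\langle Mx+c,x\rangle$.

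Treat (1.2) in the same way and add the two functions. Then $\Omega$ is the projection of the set of minimizers of a convex quadratic program. Such programs can be solved exactly in polynomial time [23]. Given one minimizer, the others are the feasible points at which the gradient and the linear part of the objective take the same values. These are linear conditions, so a second convex quadratic program yields $P_\Omega x_1$.

*Polynomial space.* Let $\Lambda$ be the input length. By the preceding argument, $d_1=\operatorname{dist}(x_1,\Omega)$ is either zero, which is trivial, or lies between $2^{-\operatorname{poly}(\Lambda)}$ and $2^{\operatorname{poly}(\Lambda)}$. Let $S$ be the map $x_n\mapsto x_{n+1}$. By Lemma 2.1, it is nonexpansive on $H_1$, its fixed point set is $\Omega$, and

$$\|Sx-x'\|^2\le\|x-x'\|^2-\tfrac13\|x-Sx\|^2\qquad\forall x'\in\Omega .$$

The step lengths are nonincreasing, so $\|x_n-x_{n+1}\|\le d_1\sqrt{3/n}$.

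Fixing the active constraints in the two resolvents and in $P_C$ represents the graph of $S$ as a finite union of projections of polyhedra, each with a description of polynomial length. In each polyhedron, restrict $x$ to a box of size $2^{\operatorname{poly}(\Lambda)}$ containing the whole sequence, and minimize $\|x-Sx\|_\infty$. This is a linear program.

If its value is positive, it is at least $2^{-\operatorname{poly}(\Lambda)}$. If its value is zero, Hoffman's error bound puts every $x$ in that piece within $2^{\operatorname{poly}(\Lambda)}\|x-Sx\|$ of a fixed point. For both estimates, see [24, Chapter 10]. In either case,

$$\|x_n-x_\infty\|\le2\operatorname{dist}(x_n,\Omega)\le2^{\operatorname{poly}(\Lambda)}\|x_n-x_{n+1}\| .$$

So $2^{\operatorname{poly}(\Lambda)}$ steps give an error of at most $\theta d_1/2$. One step can be computed in polynomial space by trying all active sets. Since $S$ is nonexpansive, rounding errors at most add up, and polynomially many digits suffice throughout.

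*Hardness.* Choose a rational $\delta\in(0,(1-\theta)/2]$. Put $k=\lceil4/\delta^2\rceil$ and $J=2^{2k}$. Suppose that $2k$ formulas are given. For each $b\in\{0,1\}^{2k}$, let $\psi_b$ state that $b$ is their vector of truth values. Exactly one $\psi_{b^*}$ is true.

Apply Theorem 3.1 and call the prediction oracle. Its answer $x$ satisfies

$$\|x-\zeta_{b^*}\|\le\theta+\delta\le1-\delta .$$

Hence $\|x\|\le2$ and $\langle x,\zeta_{b^*}\rangle\ge\delta$. The list $\{b:\langle x,\zeta_b\rangle\ge\delta\}$ therefore contains $b^*$ and has at most $k$ members.

At most $k$ distinct binary vectors can be distinguished by at most $k-1$ of their coordinates: keep adding a coordinate which separates two vectors not yet separated. Thus one oracle call expresses the truth values of the $2k$ formulas, through an explicit table, in terms of those of at most $k$ of them.

Now start from one formula in prenex form. At each stage we hold at most $k$ formulas. Substitute $0$ and $1$ for the outermost variable of each, and pad the result to $2k$ formulas by repetition. One oracle call reduces their number to at most $k$ again. After at most as many stages as there are quantifiers, every remaining formula is free of variables. Evaluate these formulas and work backwards through the tables. This decides the original formula in polynomial time. □

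**Corollary 3.1** *Fix $\delta\in(0,1/2)$. Consider affine instances with $r_n=1$ and $\operatorname{dist}(x_1,\Omega)=1$, in which a specified coordinate of $x_\infty$ is promised to be at most $\delta$ or at least $1-\delta$. Deciding which case holds is PSPACE-complete under polynomial-time many-one reductions.*

*Proof* For hardness, apply Theorem 3.1 to the pair $\neg\psi,\psi$. Membership follows from Theorem 3.2 with $\theta<1/2-\delta$. □

**Corollary 3.2** *Fix $\theta\in(0,1)$. Consider zero-sum games given by a rational polyhedron $X$ and a rational skew-symmetric matrix $M$ with $\|M\|<1$, having a nonempty set $\Omega$ of optimal strategies. For each of (1.5) and (1.6), started at a rational $x_1\in X$, finding a point within $\theta\operatorname{dist}(x_1,\Omega)$ of the limit is PSPACE-hard under Turing reductions.*

*Proof* Use the last assertion of Theorem 3.1 in the hardness argument above. □

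**Remark 3.1** The hardness does not come from sensitivity to the starting point. By nonexpansiveness, starting (1.3) at any point of $C$ within $\varepsilon$ of $x_1$ changes the bound in Theorem 3.1 to $\delta+\varepsilon$.

**Remark 3.2** One might hope to describe $x_\infty$ approximately by a variational principle, possibly a nonconvex one. If a point satisfying (1.4) for some fixed $\theta<1$ could always be computed in polynomial time with an oracle from the polynomial hierarchy, Theorem 3.2 would make PSPACE equal to that hierarchy.

## 4 Conclusion

For affine instances of the SEP, predicting the limit of (1.3) passes from polynomial time to PSPACE-completeness exactly at relative error $1$. The reduction uses growing dimension and coefficients of exponentially different sizes, and the degree of its running time depends on $\theta$. We do not know whether the same threshold holds when all numerators and denominators are polynomially bounded.

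## References

1. He, Z: The split equilibrium problem and its convergence algorithms. J. Inequal. Appl. **2012**, 162 (2012)
2. Moudafi, A: Split monotone variational inclusions. J. Optim. Theory Appl. **150**, 275-283 (2011)
3. Censor, Y, Gibali, A, Reich, S: Algorithms for the split variational inequality problem. Numer. Algorithms **59**, 301-323 (2012)
4. Rockafellar, RT: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877-898 (1976)
5. Korpelevich, GM: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747-756 (1976)
6. Baillon, JB, Combettes, PL, Cominetti, R: There is no variational characterization of the cycles in the method of periodic projections. J. Funct. Anal. **262**, 400-408 (2012)
7. Goldberg, PW, Papadimitriou, CH, Savani, R: The complexity of the homotopy method, equilibrium selection, and Lemke-Howson solutions. ACM Trans. Econ. Comput. **1**(2), 9 (2013)
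8. Fearnley, J, Savani, R: The complexity of the simplex method. In: Proc. 47th ACM Symposium on Theory of Computing (2015)
9. Papadimitriou, CH, Vishnoi, NK: On the computational complexity of limit cycles in dynamical systems. arXiv:1511.07605
10. Chatziafratis, V, Roughgarden, T, Wang, JR: On the computational power of online gradient descent. arXiv:1807.01280
11. Lund, C, Fortnow, L, Karloff, H, Nisan, N: Algebraic methods for interactive proof systems. J. ACM **39**, 859-868 (1992)
12. Shamir, A: IP = PSPACE. J. ACM **39**, 869-877 (1992)
13. Shen, A: IP = PSPACE: simplified proof. J. ACM **39**, 878-880 (1992)
14. Condon, A, Feigenbaum, J, Lund, C, Shor, P: Random debaters and the hardness of approximating stochastic functions. SIAM J. Comput. **26**, 369-400 (1997)
15. Canetti, R, Chen, Y, Holmgren, J, Lombardi, A, Rothblum, GN, Rothblum, RD, Wichs, D: Fiat-Shamir: from practice to theory. In: Proc. 51st ACM Symposium on Theory of Computing (2019)
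16. Plaisted, DA: New NP-hard and NP-complete polynomial and integer divisibility problems. Theor. Comput. Sci. **31**, 125-138 (1984)
17. Cai, JY, Hemachandra, LA: Enumerative counting is hard. Inf. Comput. **82**, 34-44 (1989)
18. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117-136 (2005)
19. Ben-Sasson, E, Goldreich, O, Harsha, P, Sudan, M, Vadhan, S: Robust PCPs of proximity, shorter PCPs, and applications to coding. SIAM J. Comput. **36**, 889-974 (2006)
20. Dinur, I, Reingold, O: Assignment testers: towards a combinatorial proof of the PCP theorem. SIAM J. Comput. **36**, 975-1024 (2006)
21. Dinur, I: The PCP theorem by gap amplification. J. ACM **54**(3), 12 (2007)
22. Justesen, J: A class of constructive asymptotically good algebraic codes. IEEE Trans. Inf. Theory **18**, 652-656 (1972)
23. Kozlov, MK, Tarasov, SP, Khachiyan, LG: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. **20**(5), 223-228 (1980)
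24. Schrijver, A: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
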